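# HIDDEN CONCORDANCE AND STATISTICAL QUERY LIMITS FOR SCREENING GAUSSIAN FEATURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Concordance screening is known to succeed when every active feature has a marginal signal. We ask what happens if one assumes only that a sparse index of independent standard normal features is concordant with the response. For any fixed response distribution, we prove that the largest Kendall correlation that can be hidden from the first $k$ conditional moments of the index is $\{\sqrt{2\pi}\,q/6+o(1)\}k^{-1/2}$, where $q$ is the probability that three independent responses are distinct. For binary responses it is only $3^{-k/2+o(k)}$. We also find the exact exponential rate for the smoothed C-statistic at every fixed bandwidth. As a consequence, consider screening an index with $s$ comparable coefficients and correlation at least $\tau$, among $p\ge s^2$ features, by polynomially many statistical queries. Apart from countably many values of $\tau$, the sample size required is $s^{k^*+o(1)}$. As $\tau\to0$, $k^*\sim\pi q^2/(18\tau^2)$ if the response has three or more values, and $k^*\sim2\log_3(1/\tau)$ if it has two.

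*Key words and phrases:* C-statistic, generative exponent, Kendall's tau, statistical queries, sure screening.

## 1 Introduction

Ma, Li, Lin and Li (2017) screened features by the gradient at the origin of a smoothed C-statistic. The population utility of feature $i$ is
$$g_i=E[I(Y_1>Y_2)(X_{1i}-X_{2i})].$$
Their sure screening theorem assumes a lower bound on $|g_i|$ for each active feature, and they proposed iterative versions that recompute the gradient at a fitted submodel. The same methods are applied to continuous, count and ordinal responses.

A natural improvement would replace the marginal assumption by the property that the C-statistic measures, namely that a sparse score orders the responses better than chance. Given unlimited computation, this property is enough to find a good score. By the uniform bounds of Clémençon, Lugosi and Vayatis (2008), exhaustive search comes within $\epsilon$ of the best $s$-sparse C-statistic from $O(\epsilon^{-2}s\log p)$ observations. We determine how far the improvement can go for statistical query procedures with independent Gaussian features. The answer changes sharply when the response acquires a third value.

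The closest work concerns the generative exponent of Damian et al. (2024), the order of the first nonconstant conditional moment of the index given the response. They showed that it governs the cost of learning a Gaussian single-index model, and that it can be arbitrarily large. Chen et al. (2026) obtained the corresponding sample size for sparse indices. These results take the exponent as given, and do not say which exponents are compatible with a given concordance.

For misclassification error, Diakonikolas, Kane, Pittas and Zarifis (2021) proved that accuracy $\epsilon$ costs $p^{\Theta(1/\epsilon^2)}$ in the query model, and Diakonikolas and Kane (2026) treated smoothed classification. Those problems have binary labels. Theorem 2 below shows that, for concordance, Gaussian examples with binary labels give only a logarithmic exponent.

Our main contribution is the asymptotic solution of the extremal problem linking concordance to the generative exponent, with the exact constant for every response distribution. In the nearly extremal examples, the response runs repeatedly through its values in increasing order as the index grows. A cycle through two values has no direction. A cycle through three does, and the C-statistic detects it although low-order moments do not. Periodic responses were used to build hard problems by Bruna et al. (2021). To our knowledge, their extremal role for concordance and the separation between two and three values are new.

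The rest of the paper contains: (i) the sharp bounds, in Section 2; (ii) their consequences for screening, in Section 3; (iii) technical lemmas, in Section 4; (iv) the proofs of the theorems, in Sections 5 and 6.

## 2 Hidden concordance

### 2.1 Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix a nondegenerate law $\nu$ on $\mathbb R$, and put
$$q=P(Y_1,Y_2,Y_3\text{ are distinct}),\qquad Y_1,Y_2,Y_3\ \text{i.i.d.}\sim\nu .$$
Thus $q=1$ for a continuous response, and $q=(L-1)(L-2)/L^2$ for $L$ equally likely values. Moreover, $q=0$ exactly when the response is binary.

Let $\sigma_h(x)=2\Phi(x/h)-1$ for $h>0$, and $\sigma_0=\operatorname{sgn}$. With $(Z',Y')$ an independent copy of $(Z,Y)$, define
$$\tau_h(Z,Y)=E[\operatorname{sgn}(Y-Y')\,\sigma_h(Z-Z')].$$
We write $\tau$ when $h=0$, which is Kendall's correlation. The population smoothed C-statistic is
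$$E[I(Y>Y')\Phi\{(Z-Z')/h\}]=\{P(Y\ne Y')+\tau_h\}/4 .$$

Let $\mathcal P_k$ be the set of laws of $(Z,Y)$ with $Z\sim N(0,1)$, $Y\sim\nu$, and
$$E(Z^j\mid Y)=EZ^j\quad\text{a.s.},\qquad j=1,\dots,k .$$
The *hidden concordance of order $k$* is
$$T_h(k)=\sup\{\tau_h(Z,Y):\ \text{the law of }(Z,Y)\text{ is in }\mathcal P_k\}.$$

### 2.2 Sharp bounds

**Theorem 1.** *For every fixed nondegenerate $\nu$,*
$$\lim_{k\to\infty}\sqrt k\,T_0(k)=\frac{\sqrt{2\pi}}{6}\,q .$$

**Theorem 2.** *For every fixed nondegenerate $\nu$ and fixed $h\ge0$,*
$$\lim_{k\to\infty}T_h(k)^{1/k}=\begin{cases}(3+2h^2)^{-1/2},& q=0,\\[2pt] \max\{(3+2h^2)^{-1/2},\,(1+h^2)^{-1}\},& q>0.\end{cases}$$

The two rates differ precisely when $h<2^{1/4}$. The effect of a third response value thus survives smoothing until the bandwidth is somewhat larger than the standard deviation of the index.

## 3 Sure screening properties

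### 3.1 Conditions and a lower bound

Fix $h\ge0$, $\tau_*>0$ and $c_0\in(0,1]$. We use the following conditions.

(C.1) $\mathbf X\sim N(0,I_p)$ and $Y\sim\nu$.

(C.2) $Y$ is conditionally independent of $\mathbf X$ given $Z=\mathbf X^T\boldsymbol\beta_0$. Here $\|\boldsymbol\beta_0\|=1$, its support $\mathcal M_0$ has size $s$, and $|\beta_{0i}|\ge c_0s^{-1/2}$ on $\mathcal M_0$.

(C.3) $\tau_h(Z,Y)\ge\tau_*$.

For a unit vector $\boldsymbol\beta$, write $\tau_h(\boldsymbol\beta)=\tau_h(\mathbf X^T\boldsymbol\beta,Y)$. Let $E_0$ denote expectation under (C.1) with $\mathbf X$ and $Y$ independent.

A *query procedure with sample size $n$* adaptively chooses kernels $\psi$ of a fixed number $d$ of independent observations, normalized by $E_0\psi^2\le1$. For each kernel it receives a *valid answer*, meaning any number within $n^{-1/2}$ of $E\psi$. This is a version of the model of Kearns (1998) and Feldman and Ghazi (2017). It idealizes methods that use the data through U-statistics, such as gradient screening and its iterations. The next theorem concerns this model, and is not a lower bound for all polynomial-time algorithms.

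**Theorem 3.** *Fix $k\ge0$, $d\ge1$ and $\delta\in(0,1)$, and suppose $\tau_*<T_h(k)$. There are a constant $c>0$ and a law of $(Z,Y)$ satisfying (C.3) with the following property. Let $s\to\infty$, $p\ge s^2$ and $n\le s^{k+1-\delta}$. In (C.1)–(C.2), let $\mathcal M_0$ be uniformly random, with all nonzero coefficients equal to $s^{-1/2}$.*

*Suppose a query procedure makes at most $p^{s^c}$ queries and returns a set $\widehat{\mathcal M}$ of size at most $m=o(p)$. Then there are valid answers for which, in probability,*
$$|\widehat{\mathcal M}\cap\mathcal M_0|/s\to0,\qquad \sup\{|\tau_h(\boldsymbol\beta)|:\|\boldsymbol\beta\|=1,\ \operatorname{supp}\boldsymbol\beta\subset\widehat{\mathcal M}\}\to0 .$$

### 3.2 Higher-order concordance screening

Let $H_j$ be the orthonormal Hermite polynomials for $\phi$, and let $H_\alpha(\mathbf X)=\prod_iH_{\alpha_i}(X_i)$. For $1\le|\alpha|\le k$ and $1\le l\le N$, put
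$$g_{\alpha l}=E\left[\frac{I(Y_1=Y_{\max})}{\#\{j\le l+1:Y_j=Y_{\max}\}}\,H_\alpha(\mathbf X_1)\right],\qquad Y_{\max}=\max_{j\le l+1}Y_j .$$
When $l=1$ and $\alpha$ is the $i$th unit vector, this is $g_i/2$. Given $s$ and constants $N$ and $A$, set $\gamma=(As^k)^{-1/2}$ and proceed as follows.

1. *Estimation.* Split the sample into groups of size $N+1$, and the groups into $\lceil8\log(kNp^{k+1})\rceil$ equal blocks. Evaluate the kernel of $g_{\alpha l}$ once per group, and let $\widehat g_{\alpha l}$ be the median of the block means.

2. *Thresholding.* Put $\widetilde g_{\alpha l}=\widehat g_{\alpha l}I(|\widehat g_{\alpha l}|>2\gamma)$ and $\widehat u_i=\sum_l\sum_{\alpha:\alpha_i>0}\widetilde g_{\alpha l}^{\,2}$.

3. *Screening.* Let $\widehat{\mathcal M}$ consist of the $\lceil As\rceil+1$ features with the largest $\widehat u_i$, or of all features if there are fewer.

This takes $O(np^k)$ operations. Reducing dimension through low-degree influences follows an idea of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2021).

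Let $S(k)$ be the supremum of the difference in $\tau$ between two laws in $\mathcal P_0$ that have the same functions $E(Z^j\mid Y=\cdot)$ for $j\le k$.

**Theorem 4.** *Assume (C.1) and fix $k\ge1$. For each statement below there are constants $N,A,C$ such that it holds with probability at least $1-1/p$ whenever $n\ge Cs^k\log p$. The constants depend only on $k$, $\nu$ and the fixed constants in that statement.*

*(1) If (C.2) and (C.3) hold with $\tau_*>T_h(k)$, then $\mathcal M_0\subset\widehat{\mathcal M}$.*

*(2) Let $\epsilon>S(k)$, and let $Y$ depend on $\mathbf X$ arbitrarily. For every $s$-sparse unit vector $\boldsymbol\beta$, some $s$-sparse unit vector $\widetilde{\boldsymbol\beta}$ supported on $\widehat{\mathcal M}$ has $\tau(\widetilde{\boldsymbol\beta})\ge\tau(\boldsymbol\beta)-\epsilon$.*

*Moreover, $S(k)\le\{1+o(1)\}\sqrt{2\pi/k}$ as $k\to\infty$, and $S(k)\le4\cdot3^{-(k+1)/2}$ if $q=0$.*

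Put $k^*=\min\{k:T_h(k)<\tau_*\}$, and suppose that $\tau_*<T_h(0)$ is not one of the values $T_h(k)$. By Theorem 4, order $s^{k^*}\log p$ observations suffice for sure screening. Its proof uses only that the estimates are within $\gamma$ of their targets, so order $s^{k^*}$ suffices in the query model. By Theorem 3, $s^{k^*-\delta}$ does not suffice in that model when $p\ge s^2$. For $h=0$, Theorems 1 and 2 give, as $\tau_*\to0$,
$$k^*\sim\frac{\pi q^2}{18\,\tau_*^2}\quad(q>0),\qquad\qquad k^*\sim2\log_3\frac1{\tau_*}\quad(q=0).$$
For a continuous response with $P(Z>Z'\mid Y>Y')\ge1/2+\epsilon$, the exponent is asymptotic to $\pi/(72\epsilon^2)$.

Theorem 3 also bounds the model-free problem in part (2). Its optimal exponent is therefore asymptotic to $2\log_3(1/\epsilon)$ for binary responses, and of order $\epsilon^{-2}$ otherwise. In the latter case we only place the leading constant between $\pi q^2/18$ and $2\pi$. Part (2) guarantees that a good score survives screening, but does not compute that score.

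## 4 Some technical lemmas

Lemmas 1 and 2 show that $k$ vanishing moments suppress the frequencies below $\sqrt{2k}$ and essentially no others. Lemma 3 is an extremal inequality for functions without low frequencies, and Lemma 4 transfers it to the Gaussian weight. Limits of this kind are known in weighted polynomial approximation (Ganzburg, 2002). Lemma 5 is a compactness statement.

Write $\widehat f(t)=\int e^{itz}f(z)\,dz$, $K=k+1$ and $\ell=2\pi/\sqrt{2K}$. Let $\mathcal R_k$ be the set of measurable $r:\mathbb R\to\mathbb C$ with $|r|\le1$ and $\int z^jr\phi=0$ for $0\le j\le k$. For such $r$, put $D_r(z)=\int_{-\infty}^zr\phi$.

**Lemma 1.** *Let $b_K(t)=\{ue^{(1-u^2)/2}\}^K$, where $u=\min(|t|/\sqrt{2K},1)$. If $r\in\mathcal R_k$, then $|\widehat{r\phi}(t)|\le b_K(t)$ for real $t$. Furthermore, for $a>0$,*
$$\int b_K(t)e^{-at^2/2}\frac{dt}{|t|}\le(5+a^{-1})(1+2a)^{-K/2},\tag{4.1}$$
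$$\Big|\int\Phi\,r\phi\Big|=\Big|\int D_r\phi\Big|\le3^{-K/2}.\tag{4.2}$$

**Proof.** For complex $t$, $|\widehat{r\phi}(t)|\le e^{(\operatorname{Im}t)^2/2}$. Hence the entire function $e^{t^2/4}\widehat{r\phi}(t)$ is bounded by $e^{|t|^2/4}$, and it vanishes to order at least $K$ at zero. The Schwarz lemma on $|t|\le\sqrt{2K}$ bounds it there by $u^Ke^{K/2}$. This gives the first claim for $|t|\le\sqrt{2K}$, and for larger $|t|$ the claim is trivial.

Substitute $|t|=\sqrt{2K}\,u$ in (4.1). Since $xe^{(1-x^2)/2}\le1$, the range $u\le1$ contributes at most
$$2(1+2a)^{-K/2}\int_0^\infty x^{K-1}e^{K(1-x^2)/2}dx\le2(1+2a)^{-K/2}\int_0^\infty e^{(1-x^2)/2}dx\le5(1+2a)^{-K/2}.$$
The range $u>1$ contributes at most $e^{-Ka}/a\le(1+2a)^{-K/2}/a$. Finally, (4.2) follows from integration by parts, Parseval's identity and (4.1) with $a=1$. ∎

**Lemma 2.** *For each $\delta>0$ there is $c>0$ with the following property. If $k\ge1$ and $\lambda\ge(1+\delta)\sqrt{2k}$, there is a measurable function $e_\lambda$ with*
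$$\sup_z|e_\lambda(z)-e^{i\lambda z}|\le e^{-ck},\qquad\int z^je_\lambda\phi=0\quad(0\le j\le k).$$

**Proof.** We use the weighted maximum principle of Mhaskar and Saff (1985). Let $P$ be a polynomial of degree at most $k$ with $\int|P|\phi=1$. Then $\widehat{P\phi}(t)=Q(t)e^{-t^2/2}$ with $\deg Q\le k$, and this has modulus at most one for real $t$. The function
$$Q\{\sqrt{k/2}\,(w+w^{-1})\}\,w^{-k}\exp\{-k(1+w^{-2})/2\}$$
is analytic on $|w|\ge1$, including infinity. Its modulus is at most one on $|w|=1$, and hence throughout. Taking $w=e^x$ with $x>0$ and $\lambda=\sqrt{2k}\cosh x$ gives
$$|\widehat{P\phi}(\lambda)|\le\exp\{-k(\tfrac12\sinh2x-x)\}\le e^{-ck}.$$
By the Hahn–Banach theorem in $L^1(\phi)$, there is a function $\eta$ with $|\eta|\le e^{-ck}$ and $\int P\eta\phi=\widehat{P\phi}(\lambda)$ for all $P$ of degree at most $k$. Take $e_\lambda(z)=e^{i\lambda z}-\eta(z)$. ∎

Say that a bounded function $f$ *has a gap* if $\int f\psi=0$ for every $\psi\in L^1(\mathbb R)$ whose Fourier transform has compact support in $(-2\pi,2\pi)$. Put $M(v)=v(1-v)/2$.

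**Lemma 3.** *Let $0<v<1$ and $M=M(v)$. Let $f$ be real and bounded, with a gap and a Lipschitz derivative. If $-v\le f''\le1-v$ a.e., then $|f'|\le M$, and*
$$\int_0^L(f'-c)_+\le L\,\frac{(M-c)^2}{4M}+1\qquad(L>0,\ |c|\le M).$$

**Proof.** We first show that
$$\sup f-\inf f\le M/4.\tag{4.3}$$
This is a case of Hörmander's (1954) extension of Bohr's inequality, and we include the zero-counting argument for completeness.

Let $f_*$ be the $C^1$ function with period one and mean zero such that $f_*''=1-v$ on $(0,v)$ and $f_*''=-v$ on $(v,1)$. Its derivative is a triangular wave between $-M$ and $M$, so $\max f_*-\min f_*=M/4$.

Let $\chi(x)=\{\sin(\pi x)/(\pi x)\}^2$, whose integer translates sum to one. For an integer $N\ge2$, put
$$f_N(x)=\sum_{j\in\mathbb Z}f(x+jN)\chi(x/N+j).$$
Then $f_N$ has period $N$, and $f_N\to f$ pointwise. Since $f$ and $f'$ are bounded,
$$-v-O(1/N)\le f_N''\le1-v+O(1/N).$$
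The gap gives $\int f(x)\chi(x/N)e^{itx}dx=0$ for $|t|<2\pi(1-1/N)$, and by continuity also at the endpoints. Thus the Fourier coefficients of $f_N$ of orders $0,\pm1,\dots,\pm(N-1)$ vanish.

Suppose $\sup f>\max f_*$. For large $N$, the ratio $\theta=\max f_*/\max f_N$ is positive and bounded above by a constant less than one. Hence $-v<\theta f_N''<1-v$ a.e. Translate $f_*$ so that it and $f_N$ have a maximum at a common point $x_0$. The difference $e=f_*-\theta f_N$ then satisfies $e(x_0)=e'(x_0)=0$.

On a period of length $N$, the function $e'$ is strictly monotone on each of $2N$ half-open intervals, so it has at most $2N$ zeros. On the other hand, $e$ is orthogonal to the trigonometric polynomials of order less than $N$ on this period, so it changes sign at least $2N$ times. Rolle's theorem gives $2N$ zeros of $e'$ that are not zeros of $e$, and $x_0$ is one more. This contradiction proves $\sup f\le\max f_*$. The same argument gives $\inf f\ge\min f_*$, and (4.3) follows.

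We next compare the excursions of $f'$ with triangles, in the spirit of Bojanov and Naidenov (1999). Let $I$ be a component of $\{f'\ne0\}$. For $c\ge0$, put
$$a(c)=\int_I(|f'|-c)_+,\qquad b(c)=\text{the length of }\{x\in I:|f'(x)|>c\}.$$
By (4.3), $a(0)\le M/4$. A triangle with base $b$ and slopes of magnitudes $v$ and $1-v$ has area $Mb^2$. Summing over the components of the level set gives $a(c)\le Mb(c)^2$.

Since $a'=-b$ a.e., we have $(\sqrt a)'\le-1/(2\sqrt M)$ a.e. where $a>0$. Combining these facts with $a(0)\le M/4$ gives
$$a(c)\le a(0)(1-c/M)_+^2,\qquad a(0)\le M|I|/2 .$$
The first inequality, at $c=M$, shows that $|f'|\le M$.

At most two components cross the endpoints of $[0,L]$, so $\int_0^L|f'|\le ML/2+M/2$. Since $|\int_0^Lf'|\le M/4$, it follows that $\int_0^L(\pm f')_+\le ML/4+3M/8$. Summing over components again gives, for $0\le c\le M$,
$$\int_0^L(\pm f'-c)_+\le L\frac{(M-c)^2}{4M}+\frac{7M}8 .$$
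For $c<0$, use $(f'-c)_+=f'+|c|+(-f'-|c|)_+$, together with (4.3) and $M\le1/8$. ∎

**Lemma 4.** *Let $k\ge1$, and let $r\in\mathcal R_k$ be real with $-v\le r\le1-v$ for some $v\in[0,1]$. Put $R=D_r/\ell$.*

*(1) $|R(z)|\le M(v)\phi(z)+\varepsilon_k$ for all $z$, where $\varepsilon_k\to0$ depends only on $k$.*

*(2) For fixed $v\in(0,1)$ and $|c|\le M=M(v)$, and any sequence of such functions $r$,*
$$\limsup_{k\to\infty}\int(R-c\phi)_+\,\phi\le\frac{(M-c)^2}{4M}\int\phi^2 .$$

**Proof.** Let $B(z)=\int_{-\infty}^zD_r$. The moments of $r\phi$ of orders zero and one vanish, so $B$ is integrable and $|\widehat B(t)|\le b_K(t)/t^2$. Put $f_{k,z}(x)=\ell^{-2}B(z+\ell x)$. Then
$$f_{k,z}'(x)=R(z+\ell x),\qquad f_{k,z}''(x)=(r\phi)(z+\ell x).$$
Suppose $\psi\in L^1$ and $\widehat\psi$ is supported in $|t|\le2\pi(1-\delta)$ for some $\delta>0$. By Fourier inversion and Lemma 1,
$$\Big|\int f_{k,z}\psi\Big|\le\ell^{-2}\|\psi\|_1\int_{|t|\le(1-\delta)\sqrt{2K}}\frac{b_K(t)}{t^2}\,dt\longrightarrow0,\tag{4.4}$$
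uniformly in $r$ and $z$. Take for $\psi$ an even Schwartz function with integral one. Taylor's formula gives
$$\Big|f_{k,z}(0)-\int f_{k,z}\psi\Big|\le\int x^2|\psi(x)|\,dx .$$
As $z$ is arbitrary, the functions $f_{k,z}$ are uniformly bounded. Since $|f_{k,z}''|\le1$, so are their derivatives.

Consider any sequence $(r_k,v_k,z_k)$. Along a subsequence, $v_k\to v$, $\phi(z_k)\to a$, and $f_{k,z_k}\to f$ in $C^1$ on compact sets. The limit is bounded, has a gap by (4.4), and satisfies $-av\le f''\le a(1-v)$. If $av(1-v)=0$, then $f$ is convex or concave, and hence constant. Otherwise Lemma 3 applies to $f/a$. In both cases $|f'(0)|\le aM(v)$, which proves (1).

For fixed $z$ and $L$, the same argument gives
$$\limsup_k\frac1L\int_0^L(R-c\phi)_+(z+\ell x)\,dx\le\phi(z)\Big\{\frac{(M-c)^2}{4M}+\frac1L\Big\}.$$
Integrate against $\phi(z)\,dz$ and apply the reverse Fatou lemma, using the boundedness of $R$. The integrated average differs from $\int(R-c\phi)_+\phi$ by $O(\ell L)$. Letting $L\to\infty$ proves (2). ∎

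Let $F$ be the distribution function of $\nu$. We break ties by setting
$$V=F(Y-)+U\{F(Y)-F(Y-)\},$$
where $U$ is uniform on $(0,1)$ and independent of everything else. Then $V$ is uniform, $Y=F^{-1}(V)$ a.s., and $\tau_h(Z,Y)=\tau_h(Z,V)$.

**Lemma 5.** *The set $\mathcal P_0$ is weakly compact, and $\tau_h$ and $\mu_{jl}=E\{V^lH_j(Z)\}$ are continuous on it. The numbers $\mu_{jl}$, for $1\le j\le k$ and $l\ge1$, determine $E(Z^j\mid Y=\cdot)$ for $j\le k$.*

**Proof.** The marginals are fixed, which gives compactness. For the same reason, $E\{f(Z)w(Y)\}$ is continuous for all $f\in L^2(\phi)$ and $w\in L^2(\nu)$: approximating $f$ and $w$ in $L^2$ by bounded continuous functions gives an error that is uniform over $\mathcal P_0$. This covers $\mu_{jl}$, and the same argument for two independent copies covers $\tau_h$.

For the last claim, $E\{H_j(Z)\mid Y\}=E\{H_j(Z)\mid V\}$ has mean zero, and polynomials are dense in $L^2(0,1)$. ∎

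## 5 Proof of the sharp bounds

### Proof of Theorem 1

*Upper bound.* Take any sequence of laws in $\mathcal P_k$. For a function $w$ with values in $[0,1]$, the function
$$r(z)=E\{w(V)\mid Z=z\}-Ew(V)$$
belongs to $\mathcal R_k$ and satisfies the hypothesis of Lemma 4 with $v=Ew(V)$. In particular,
$$E\{w(V)\phi(Z)\}-Ew(V)\int\phi^2=-\int D_r\phi'=O(\ell).\tag{5.1}$$
Put $P_v(z)=P(V\le v\mid Z=z)$ and $D_v(z)=P(Z\le z,V\le v)-v\Phi(z)$. By (4.2),
$$\begin{aligned}\tau&=4P(Z'\le Z,V'\le V)-1\\&=4\operatorname{Cov}\{\Phi(Z),V\}+4ED_V(Z)=4ED_V(Z)+o(\ell).\end{aligned}\tag{5.2}$$

Each atom of $\nu$ corresponds to an interval $(u,v]$ of values of $V$. Fix finitely many of these intervals, and let $\mathcal G$ be the rest of $(0,1)$. Lemma 4(1) and (5.1) give
$$\limsup\ell^{-1}E\{D_V(Z);V\in\mathcal G\}\le\frac12\int_{\mathcal G}w(1-w)\,dw\int\phi^2.\tag{5.3}$$

Now consider one of the fixed intervals. Given $Z$ and $u<V\le v$, the variable $V$ is uniform on $(u,v]$, and $w\mapsto D_w(z)$ is affine there. Hence
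$$E\{D_V(Z);u<V\le v\}=\frac12\int(D_u+D_v)(P_v-P_u)\phi .$$
With $\Delta=D_v-D_u$, we have $(P_v-P_u)\phi=\Delta'+(v-u)\phi$. Also $\int\Delta\Delta'=0$, and $\int\Delta\phi=o(\ell)$ by (4.2). Writing $R=D_u/\ell$, we obtain
$$\ell^{-1}E\{D_V(Z);u<V\le v\}=\int R\,(P_v-P_u)\phi+o(1).$$

If $u=0$, the integral vanishes. Otherwise let $M=M(u)$ and $|c|\le M$. Since $0\le P_v-P_u\le1-P_u$ and $(1-P_u)\phi=(1-u)\phi-\ell R'$, the integral is at most
$$c\int(P_v-P_u)\phi^2+(1-u)\int(R-c\phi)_+\phi-\ell\int(R-c\phi)_+R' .$$
The last term is $O(\ell)$, because $\int(R-c\phi)_+(R-c\phi)'=0$ and $R$ is bounded. By (5.1) and Lemma 4(2), the upper limit is at most
$$\Big\{c(v-u)+(1-u)\frac{(M-c)^2}{4M}\Big\}\int\phi^2 .$$
Choose $c=M(1-2\theta)$, where $\theta=(v-u)/(1-u)$. The expression in braces becomes $(1-u)M\theta(1-\theta)$. Therefore
$$\limsup\ell^{-1}E\{D_V(Z);u<V\le v\}\le\frac12\,u(v-u)(1-v)\int\phi^2.\tag{5.4}$$

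Add (5.3) and (5.4), and let the finite family exhaust the atoms. Then
$$\int_{\mathcal G}w(1-w)\,dw+\sum u(v-u)(1-v)\longrightarrow P(Y_1<Y_2<Y_3)=q/6 .$$
Since $\int\phi^2=1/(2\sqrt\pi)$, equation (5.2) yields $\limsup\tau/\ell\le q/(6\sqrt\pi)$. The upper bound follows because $\ell\sqrt k\to\pi\sqrt2$.

*Lower bound.* Fix $\delta>0$ and an integer $J\ge2$. Put $\lambda=(1+\delta)\sqrt{2k}$ and $a_j=(1-1/J)(1-j/J)$. With the functions of Lemma 2, let $(Z,W)$ have density
$$\phi(z)\Big\{1+2\operatorname{Re}\sum_{j=1}^{J-1}a_je^{-2\pi ijw}e_{j\lambda}(z)\Big\},\qquad z\in\mathbb R,\quad 0<w<1.\tag{5.5}$$
Replacing $e_{j\lambda}(z)$ by $e^{ij\lambda z}$ changes the expression in braces by at most $2Je^{-ck}$. After the replacement, it equals $1/J$ plus $1-1/J$ times a Fejér kernel. Thus (5.5) is positive for large $k$.

Integrating in $w$ shows that $Z\sim N(0,1)$. Integrating against powers of $z$ shows that $W$ is uniform and $E(Z^j\mid W)=EZ^j$ for $j\le k$. With $Y=F^{-1}(W)$, the law of $(Z,Y)$ is therefore in $\mathcal P_k$.

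In computing $\tau$ we may make the same replacement, at an exponentially small cost. For independent standard normal variables $G$ and $G'$, the sum and difference are independent. Hence
$$E[\operatorname{sgn}(G-G')e^{i\lambda(jG+j'G')}]$$
has modulus at most $e^{-\lambda^2/4}$ for integers with $j+j'\ne0$. It vanishes if $j=j'=0$. If $j'=-j\ne0$, integration by parts shows that it equals $i\{1+o(1)\}/(\sqrt\pi\,j\lambda)$. Consequently, as $k\to\infty$,
$$\lambda\tau\to\frac1{\sqrt\pi}E\Big[\operatorname{sgn}(Y_1-Y_2)\sum_{j=1}^{J-1}\frac{2a_j^2}{j}\sin\{2\pi j(W_1-W_2)\}\Big],\tag{5.6}$$
where the $W_i$ are independent uniform variables and $Y_i=F^{-1}(W_i)$. As $J\to\infty$, the sum converges in $L^2$ to
$$\pi\{\operatorname{sgn}(W_1-W_2)-2(W_1-W_2)\}.$$

To evaluate the limit, we use the cyclic sign that underlies the inequality of Daniels (1950),
$$\operatorname{cyc}(x_1,x_2,x_3)=\operatorname{sgn}(x_1-x_2)+\operatorname{sgn}(x_2-x_3)+\operatorname{sgn}(x_3-x_1).$$
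It equals $\pm1$ for distinct arguments and zero otherwise. Moreover,
$$E\{\operatorname{cyc}(W_1,W_2,W_3)\mid W_1,W_2\}=\operatorname{sgn}(W_1-W_2)-2(W_1-W_2).$$
By cyclic symmetry, the right side of (5.6) tends to
$$\frac{\sqrt\pi}{3}E\{\operatorname{cyc}(Y_1,Y_2,Y_3)\operatorname{cyc}(W_1,W_2,W_3)\}=\frac{\sqrt\pi\,q}{3}.$$
Letting $\delta\downarrow0$ gives $\liminf\sqrt k\,T_0(k)\ge\sqrt{2\pi}\,q/6$. ∎

### Proof of Theorem 2

First let $h>0$, and put $\xi_t(y)=E(e^{itZ}\mid Y=y)-e^{-t^2/2}$. We have $\sigma_h(x)=\pi^{-1}\int t^{-1}\sin(tx)e^{-h^2t^2/2}dt$. The antisymmetry of the sign then gives
$$\tau_h=\frac1\pi\int\frac{e^{-h^2t^2/2}}{t}\operatorname{Im}E\Big[\operatorname{sgn}(Y-Y')\,\xi_t(Y)\big\{2e^{-t^2/2}+\overline{\xi_t(Y')}\big\}\Big]dt.\tag{5.7}$$

*Upper bound.* Take a law in $\mathcal P_k$ and a complex function $w$ with $|w|\le1$. Then $r(z)=E\{w(Y)-Ew(Y)\mid Z=z\}/2$ belongs to $\mathcal R_k$, and $E\{w(Y)\xi_t(Y)\}=2\widehat{r\phi}(t)$. Hence $E|\xi_t(Y)|\le2b_K(t)$.

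By (4.1) with $a=1+h^2$, the part of (5.7) that is linear in $\xi_t$ is at most $C(3+2h^2)^{-K/2}$, with $C$ absolute. Since $b_K(t)^2=b_{2K}(\sqrt2\,t)$, applying (4.1) with $2K$ and $a=h^2/2$ bounds the quadratic part by $C_h(1+h^2)^{-K}$.

If $Y$ is binary, the two values of $\xi_t$ are real multiples of each other, because $E\xi_t(Y)=0$. The quadratic part then vanishes.

*Lower bound.* Let
$$r_j(z)=(2^jj!)^{-1/2}e^{z^2/2}(-d/dz)^je^{-z^2}.$$
Cramér's inequality states that $|r_j|\le1.09$ (Abramowitz and Stegun, 1964, 22.14.17). Direct calculation gives
$$\widehat{r_j\phi}(t)=(2^{j+1}j!)^{-1/2}(it)^je^{-t^2/4}.$$
Take $j\in\{k+1,k+2\}$ odd, and let $w_1,w_2$ be real functions bounded by $1/3$ with mean zero under $\nu$. The density
$$1+r_j(z)w_1(y)+r_{j+1}(z)w_2(y),$$
relative to $N(0,1)\otimes\nu$, defines a law in $\mathcal P_k$. Put
$$\kappa_1=E\{\operatorname{sgn}(Y-Y')w_1(Y)\},\qquad\kappa_2=E\{\operatorname{sgn}(Y-Y')w_1(Y)w_2(Y')\}.$$
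In (5.7), the term linear in $w_2$ has zero imaginary part, and the two diagonal quadratic terms vanish by antisymmetry. Changing the signs of $w_1$ and $w_2$ if necessary, we obtain
$$\frac\pi2\,\tau_h=\frac{|\kappa_1|\,\Gamma(j/2)}{(2^{j+1}j!)^{1/2}}\Big(\frac4{3+2h^2}\Big)^{j/2}+\frac{|\kappa_2|\,\Gamma(j+\frac12)}{\{2^{2j+3}j!(j+1)!\}^{1/2}}\Big(\frac2{1+h^2}\Big)^{j+1/2}.\tag{5.8}$$
By Stirling's formula, the $j$th root of the first term tends to $(3+2h^2)^{-1/2}$ if $\kappa_1\ne0$. That of the second tends to $(1+h^2)^{-1}$ if $\kappa_2\ne0$.

If $q>0$, split $\mathbb R$ into consecutive intervals $A_1,A_2,A_3$ with positive masses $\pi_1,\pi_2,\pi_3$. Take $w_1=(I_{A_1}-\pi_1)/3$ and $w_2=(I_{A_3}-\pi_3)/3$. Then
$$|\kappa_1|=\pi_1(1-\pi_1)/3,\qquad|\kappa_2|=\pi_1\pi_2\pi_3/9 .$$
If $q=0$, use two intervals and $w_2=0$. This proves the theorem for $h>0$.

For $h=0$ and $q=0$, let $h\downarrow0$ in (5.8) and in the upper bound, whose constant is absolute. For $h=0$ and $q>0$, the claim follows from Theorem 1. ∎

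## 6 Proof of sure screening properties

### Proof of Theorem 3

We use the correlation method of Feldman et al. (2017), as applied to hidden directions by Diakonikolas, Kane and Stewart (2017), Damian et al. (2024) and Chen et al. (2026).

Choose a law in $\mathcal P_k$ with $\tau_h>\tau_*$. Partition $\mathbb R$ into finitely many intervals, each either a single point or of $\nu$-mass at most $\eta$. Redraw $Y$ from $\nu$ conditioned on its interval. This preserves membership in $\mathcal P_k$ and changes $\tau_h$ by at most $2\eta$. For small $\eta$, we obtain a law satisfying (C.3) with a bounded density relative to $N(0,1)\otimes\nu$.

Let $\mathcal L_{\boldsymbol\beta}$ be the likelihood ratio of $d$ observations with index vector $\boldsymbol\beta$, relative to independence. Put $\rho=\boldsymbol\beta^T\boldsymbol\beta'\in[0,1]$. The Hermite expansion gives
$$E_0\{(\mathcal L_{\boldsymbol\beta}-1)(\mathcal L_{\boldsymbol\beta'}-1)\}=\Big(1+\sum_{j>k}\rho^j\,E\big[E\{H_j(Z)\mid Y\}^2\big]\Big)^d-1\le\Lambda\rho^{k+1}.$$
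The constant $\Lambda$ is finite because the density is bounded.

Let $a=\delta/(2k+2)$ and $J=\lceil s^a\rceil$. Since $p\ge s^2$, two independent random supports satisfy, for large $s$,
$$P(|\mathcal M_0\cap\mathcal M_0'|\ge J)\le\binom sJ(s/p)^J\le\{es^2/(pJ)\}^J\le p^{-aJ/3}.$$
Fix a query $\psi$, and let $b$ be the proportion of supports for which $E\psi-E_0\psi>n^{-1/2}$. If $b>0$, average $\mathcal L_{\boldsymbol\beta}$ over these supports and apply the Cauchy–Schwarz inequality. This gives
$$n^{-1}\le\Lambda\{(J/s)^{k+1}+b^{-2}p^{-aJ/3}\}.$$
The first term on the right is $o(1/n)$, and $n\le p^{k+1}$. Hence $b\le p^{-aJ/7}$ for large $s$. The same bound applies to $-\psi$.

Answer each query with $E_0\psi$ when that answer is valid, and with $E\psi$ otherwise. Condition on the internal randomness of the procedure, and consider the run in which every answer is $E_0\psi$. Its queries and output do not depend on $\mathcal M_0$. With $c=a/2$, the actual run differs from it with probability at most $2p^{s^c}p^{-aJ/7}\to0$. Therefore
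$$E|\widehat{\mathcal M}\cap\mathcal M_0|/s\le m/p+o(1)\to0 .$$

A unit vector $\boldsymbol\beta$ supported on $\widehat{\mathcal M}$ has $\rho=\boldsymbol\beta^T\boldsymbol\beta_0$ with $\rho^2\le|\widehat{\mathcal M}\cap\mathcal M_0|/s$. Also $\mathbf X^T\boldsymbol\beta=\rho Z+\sqrt{1-\rho^2}\,G$, where $G$ is standard normal and independent of $(Z,Y)$. By Lemma 5, $\tau_h(\boldsymbol\beta)$ is a fixed continuous function of $\rho$, and it vanishes at zero. This proves the second claim. ∎

### Proof of Theorem 4

Each kernel has second moment at most one. For large $C$, each block contains at least $4/\gamma^2$ groups. By Chebyshev's inequality, each block mean is then within $\gamma$ of its target with probability at least $3/4$. Hoeffding's inequality and a union bound over at most $kNp^k$ pairs show that, with probability at least $1-1/p$,
$$|\widehat g_{\alpha l}-g_{\alpha l}|\le\gamma\quad\text{for all }\alpha,l .$$
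We work on this event, and assume that some feature is discarded, since otherwise (1) and (2) are trivial.

Thresholding gives $|\widetilde g_{\alpha l}|\le2|g_{\alpha l}|$ and $|\widetilde g_{\alpha l}-g_{\alpha l}|\le3\gamma$. Averaging over the tie-breaking shows that $g_{\alpha l}=E\{V^lH_\alpha(\mathbf X)\}$. Bessel's inequality then gives $\sum_i\widehat u_i\le4kN$.

Let $\mathcal U$ consist of the top $\lceil As\rceil$ features, and let $i^*$ be the remaining member of $\widehat{\mathcal M}$. For every $i\notin\mathcal U$ and every set $\mathcal S$ of at most $s$ features,
$$\sum_{l\le N}\ \sum_{\operatorname{supp}\alpha\subset\mathcal S,\ \alpha_i>0}g_{\alpha l}^2\le2\widehat u_i+18\gamma^2kNs^{k-1}\le\frac{26kN}{As}.\tag{6.1}$$
For a unit vector $\boldsymbol\beta$, we also use the expansion
$$H_j(\mathbf X^T\boldsymbol\beta)=\sum_{|\alpha|=j}b_\alpha H_\alpha(\mathbf X),\qquad b_\alpha=(j!/\alpha!)^{1/2}\boldsymbol\beta^\alpha,\qquad\sum_{|\alpha|=j}b_\alpha^2=1.\tag{6.2}$$

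We first prove part (1). There are $N$ and $c_1>0$ such that every law in $\mathcal P_0$ with $\tau_h\ge\tau_*$ has $|\mu_{jl}|\ge c_1$ for some $1\le j\le k$ and $l\le N$. Otherwise Lemma 5 would yield a limit in $\mathcal P_k$ with $\tau_h\ge\tau_*>T_h(k)$.

Under (C.2), $g_{\alpha l}=\mu_{jl}b_\alpha$ for $|\alpha|=j$, with $\boldsymbol\beta=\boldsymbol\beta_0$ in (6.2). For $i\in\mathcal M_0$,
$$\sum_{|\alpha|=j,\ \alpha_i>0}g_{\alpha l}^2=\mu_{jl}^2\{1-(1-\beta_{0i}^2)^j\}\ge c_0^2c_1^2/s .$$
If $A>26kN/(c_0c_1)^2$, then (6.1) forces $i\in\mathcal U$.

We now prove part (2). Apply Lemma 5 to pairs of laws. Since $\epsilon>S(k)$, there are $N$ and $c_1>0$ such that two laws in $\mathcal P_0$ have Kendall correlations within $\epsilon$ whenever their $\mu_{jl}$, for $j\le k$ and $l\le N$, are within $c_1$.

Given an $s$-sparse unit vector $\boldsymbol\beta$, let $\widetilde{\boldsymbol\beta}$ agree with it on $\mathcal U$, equal $\|\boldsymbol\beta_{\mathcal U^c}\|$ at $i^*$, and vanish elsewhere. This is an $s$-sparse unit vector supported on $\widehat{\mathcal M}$.

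For each of the two scores, (6.2) gives $\mu_{jl}=\sum_{|\alpha|=j}b_\alpha g_{\alpha l}$. The terms supported on $\mathcal U$ coincide. By the Cauchy–Schwarz inequality and (6.1), the other terms contribute at most $(26kN/A)^{1/2}$ in absolute value for each score. Taking $A\ge104kN/c_1^2$ proves (2).

It remains to bound $S(k)$. Take two laws as in its definition, and let $G$ and $\widetilde G$ be the corresponding distribution functions of $(Z,V)$. They have the same continuous marginals, so $\int G\,d\widetilde G=\int\widetilde G\,dG$. Hence
$$\tau-\widetilde\tau=4\int(G-\widetilde G)\,d(G+\widetilde G).$$
For each $v$, we have $(G-\widetilde G)(\cdot,v)=D_r$ with $r=P_v-\widetilde P_v\in\mathcal R_k$. Applying Lemma 4(1) to $r/2$, which lies between $-1/2$ and $1/2$, gives $|G-\widetilde G|\le2\ell\{\phi(z)/8+\varepsilon_k\}$. Thus
$$S(k)\le\ell(\pi^{-1/2}+16\varepsilon_k)=\{1+o(1)\}\sqrt{2\pi/k}.$$
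For a binary response coded as $0$ and $1$, we have $\tau=4\operatorname{Cov}\{\Phi(Z),Y\}$. Then $\tau-\widetilde\tau=4\int\Phi\,r\phi$ for some $r\in\mathcal R_k$, and (4.2) completes the proof. ∎
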